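\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsfonts,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tr}{\textsf{T}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\argmin}{\operatornamewithlimits{argmin}}

\begin{document}

\title[A lower bound for iterative minimization]{An Exponential Lower Bound for Saddle-Point Search by Iterative Minimization of Objectives Concave in the Energy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}
This paper studies whether the search for an index-1 saddle point can be reduced to a moderate number of minimization problems. We consider all adaptive, randomized schemes in which each step finds an exact \emph{global} minimizer of an objective function. We require that each value of the objective involve the energy near at most $m$ points and be concave, for instance linear, as a function of the energy. The iterative minimization formulation of Gao, Leng and Zhou is of this type, and exact sampling of biased ensembles is covered too. For $d\ge4$ and large $R$, we construct random double-well energies on $\Real^d$ with exactly three critical points, all uniformly nondegenerate and inside the ball of radius $R$, and with a very flat ridge between the wells. Every such scheme needs more than $(R/10)^{d-3}/(400m)$ steps to find the saddle, or the barrier height, to a fixed accuracy with probability above $1/4$. Grid search locates the saddle in $(CR)^d$ steps. Concavity is the exact obstruction: if the objective may use any one continuous scalar function that is not concave, a single global minimization finds the saddle.

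\medskip
{\bf Keywords}: saddle point, energy landscape, iterative minimization, global optimization oracle, complexity lower bound

{\bf Mathematics Subject Classification (2020)} Primary 65K05, Secondary 90C60, 68Q17

\section{Introduction}

The metastable states of a molecular system are local minima of its energy, and the transitions between them pass through index-1 saddle points. Minimization is a much better developed subject than saddle search. It is therefore natural to try to compute a saddle by solving a sequence of minimization problems. Relaxed scans along a reaction coordinate and minimization under a bias force are familiar ways of doing so.

Gao, Leng and Zhou \cite{GLZ} gave this idea a precise form. Their iterative minimization formulation (IMF) builds, at each iteration, a signed sum of three copies of the energy and moves to a minimizer of that sum. Near a nondegenerate index-1 saddle the iteration converges quadratically, whereas the gentlest ascent dynamics (GAD) \cite{GAD} converges linearly. Practical algorithms were developed in \cite{GLZ2}. The theory is local. Levitt and Ortner \cite{LO} enlarged the known region of attraction of GAD and also showed that the dynamics can cycle outside it.

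A failure of one dynamics leaves open the more basic question. One could choose better objective functions, use more copies of the energy, remember all earlier iterations, or solve each subproblem by global optimization. If minimization cost nothing at all, would some iterative minimization formulation find the transition state in a reasonable number of iterations?

We show that in the worst case the answer is no. We keep only two features of the IMF. Each value of the objective involves the energy $V$ near at most $m$ points, and it depends on $V$ linearly or, more generally, concavely. Everything else is free, and each subproblem is solved globally and exactly. Such a step finds the ground state at once. Nevertheless, there are double-well energies on $\Real^d$, $d\ge4$, with two known minima and one further critical point in the ball of radius $R$, for which locating that point takes at least
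\[
\frac{1}{400\,m}\Big(\frac{R}{10}\Big)^{d-3}
\]
steps. Here $R$ is any number above an absolute constant, so the bound is exponential in $d$ on a ball of fixed radius. Exhaustive search on a grid takes $(CR)^d$ steps. The derivatives of orders two to four, and the inverse Hessians at the critical points, are bounded by absolute constants. The ridge between the wells is very flat, so the result concerns the position and the height of the saddle. It does not concern finding a point where the force is merely small.

Lower bounds for methods that evaluate a function point by point have a long history. They are known for local minima \cite{Aldous,Vavasis}, for fixed points \cite{HPV}, for stationary points of min-max problems \cite{BCCH}, and for nondegenerate saddles on a restricted domain \cite{SZZ}. These bounds do not apply here, because one global minimization inspects $V$ everywhere. The closest earlier result that we know is due to Hazan and Koren \cite{HK}. They showed that solving an $N\times N$ zero-sum game takes about $\sqrt N$ operations even when best responses are free. A best response minimizes one prescribed kind of objective, while our schemes design their own.

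The proof hides the saddle at the end of a random valley, as in \cite{Aldous,HPV,Vavasis}. The new ingredient is a random displacement of the valley in one stable and one unstable direction. It creates no critical point. Its effect is that a landscape containing a piece of the valley is the exact average of two landscapes without that piece, and a concave objective can never prefer an average to both of its terms. This averaging is in the spirit of convex integration \cite{Gromov}, and our comparison of shifted noise resembles the analysis of perturbed minimization in \cite{KV}.

Section 2 recalls the IMF. Section 3 defines the general scheme and proves the lower bound. Section 4 shows that concavity cannot be relaxed, and Section 5 treats saddles of higher index. Section 6 lists methods to which the result applies, and Section 7 concludes.

\section{Review of the iterative minimization formulation (IMF)}

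Let $V$ be an energy function on $\Real^d$. From a position $X^{(k)}$, the IMF performs a rotation step and a translation step,
\begin{equation}\label{eqn:IMF}
v=\argmin_{|u|=1}\ u^\tr\nabla^2V(X^{(k)})u,\qquad X^{(k+1)}=\argmin_y\ L(y;V).
\end{equation}
With $X=X^{(k)}$ and two parameters satisfying $\alpha+\beta>1$, the objective is
\begin{equation}\label{eqn:L}
L(y;V)=(1-\alpha)V(y)+\alpha V\big(y-vv^\tr(y-X)\big)-\beta V\big(X+vv^\tr(y-X)\big).
\end{equation}
We recall the convergence result of \cite{GLZ} for comparison. It is not used in our proofs.

\medskip
\noindent{\bf Proposition.}
Let $V\in\mathcal C^4$ and let $X^*$ be a nondegenerate index-1 saddle. There is a neighborhood of $X^*$ on which \eqref{eqn:L} is strictly convex in $y$ for every $X$ close to $X^*$. If the translation step is restricted to this neighborhood, the iteration \eqref{eqn:IMF} converges to $X^*$ locally and quadratically.
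\medskip

Far from the saddle, $L$ may have no minimizer, and \cite{GLZ} restricts $y$ to a ball or a box around $X$. We always understand the subproblem on a compact set.

Once $X$ and $v$ are known, $L(y;V)$ is a linear function of $V$, and it involves $V$ at three points that depend on $y$. The objective of the rotation step is also linear in $V$ and involves one point. These are the only properties that matter below.

\section{The lower bound for iterative minimization}

\subsection{The general iterative scheme}\label{ssec:scheme}

A \emph{step with $m$ replicas} consists of a linearly ordered set $Y$, maps $p_1,\dots,p_m:Y\to\Real^d$, and a real objective $L(y;V)$, defined for $y\in Y$ and $V\in\mathcal C^\infty(\Real^d)$. We assume the following.
\begin{enumerate}
\item[(A1)] $L(y;V)$ depends on $V$ only through its germs at $p_1(y),\dots,p_m(y)$.
\item[(A2)] For every $y$, the map $V\mapsto L(y;V)$ is concave.
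\item[(A3)] For every $V$, the set of global minimizers of $L(\cdot\,;V)$ has a first element.
\end{enumerate}
The step returns this first minimizer $y$ together with the germs of $V$ at the points $p_i(y)$, and hence all derivatives there. We say that it \emph{visits} these $m$ points.

No convexity or concavity in $y$ is assumed. Condition (A3) holds when $Y$ is a compact subset of a Euclidean space, ordered lexicographically, and $L$ is continuous in $y$. The order only serves to break ties in a way that is fixed before the step. A one-point set $Y$ gives an ordinary evaluation of $V$ and its derivatives.

An \emph{$(m,T)$-scheme} performs $T$ steps with at most $m$ replicas each. It then outputs a point $\hat X$ and a number $\hat E$. Each step, and the output, may be any function of a random seed and of everything returned earlier. We assume only that the resulting events are measurable. The sequence of steps, returned data and output is called a \emph{run}.

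The next lemma is the only place where (A2) is used.

\begin{lemma}\label{lem:avg}
Fix a scheme and its seed. Let $S\subset\Real^d$ be closed, and let $V^+$ and $V^-$ be smooth functions that agree outside $S$. Suppose that neither the run on $V^+$ nor the run on $V^-$ visits $S$. Then the runs on $V^+$, on $V^-$ and on $V=\frac12(V^++V^-)$ all coincide.
\end{lemma}

\begin{proof}
Suppose that the three runs agree so far, so that they use the same next step. Let $y^\pm$ be the minimizers returned for $V^\pm$. Their replicas lie outside $S$. By (A1), the values $L(y^+;\cdot)$ and $L(y^-;\cdot)$ are the same for all three energies. Hence each of $y^+,y^-$ minimizes both $L(\cdot\,;V^+)$ and $L(\cdot\,;V^-)$, and so $y^+=y^-$. For every $y\in Y$, (A2) gives
\[
L(y;V)\ge\tfrac12L(y;V^+)+\tfrac12L(y;V^-)\ge L(y^+;V).
\]
The last inequality is strict if $y$ precedes $y^+$. Thus $y^+$ is also returned for $V$, with the same germs. Induction completes the proof.
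\end{proof}

\subsection{The random energy function}\label{ssec:V}

Let $d\ge4$. We write
\[
X=(w,z),\qquad w=(t,x)\in\Real\times\Real^{d-3},\qquad z=(z_1,z_2),\qquad Q(z)=z_1^2-z_2^2 .
\]
Near $z=0$ the energy will have the form
\begin{equation}\label{eqn:form}
V(w,z)=U(w)+Q\big(z-h(w)\big).
\end{equation}
For any smooth $h:\Real^{d-2}\to\Real^2$, the critical points of \eqref{eqn:form} are the points $(w,h(w))$ with $\nabla U(w)=0$. A nondegenerate minimum of $U$ gives an index-1 saddle. If $h=0$, one minimization over the set $\{z=0\}$ finds this saddle. A random $h$ will defeat this objective and every other admissible one.

Throughout, $C$ and $c$ are positive absolute constants, independent of $d$ and $R$. Derivatives are measured in operator norm. We put
\[
M=\big\lceil (R/10)^{d-3}\big\rceil,\qquad \eta=M^{-14},\qquad s=M^{-30}.
\]
A small absolute constant $a>0$ is fixed below. After that, $R$ is taken larger than an absolute constant. Since $R\le10M$, the number $M$ is then as large as we need.

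\medskip
\noindent\emph{The path.}
Choose a set $\mathcal E$ of $M$ points in the ball $\{|x|\le R/2\}$ with mutual distances at least $5$. Such a set exists, because the balls of radius $5$ around a maximal separated set cover that ball. Let $e_0=0$, and let the \emph{labels} $e_1,\dots,e_M$ be independent and uniform in $\mathcal E$.

Fix a smooth nondecreasing function $\theta$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Set $t_j=1+j/M$ and $\theta_j(t)=\theta(M(t-t_{j-1}))$ for $1\le j\le M$, with $t_0=1$, $\theta_0=1$ and $\theta_{M+1}=0$. The functions $\psi_j=\theta_j-\theta_{j+1}$, $0\le j\le M$, form a partition of unity. At most two consecutive ones are nonzero at any $t$, and $\supp\psi_j\subset[t_{j-1},t_{j+1}]$ for $0<j<M$. Define
\[
\gamma(t)=\sum_{j=0}^M\psi_j(t)\,e_j .
\]
Then $\gamma=0$ for $t\le1$, $\gamma=e_M$ for $t\ge2$, and $|\gamma^{(k)}|\le CRM^k$ for $k\le4$.

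\medskip
\noindent\emph{The valley.}
Let $b(q)=\exp(-q/(1-q))$ for $q<1$ and $b(q)=0$ for $q\ge1$. Put
\[
D_0(t)=b\big((t-4)^2/36\big),\qquad D_1(t)=b\big((t-4)^2\big).
\]
Let $\lambda$ be uniform in $[\frac12,1]$ and independent of the labels. We define
\begin{align*}
F_j(w)&=\eta\,D_0(t)\,\psi_j(t)\,b\big(|x-\gamma(t)|^2\big),\qquad 0\le j\le M,\\
F_{M+1}(w)&=\lambda a\,D_1(t)\,b\big(|x-e_M|^2\big).
\end{align*}
For $j\le M$, the piece $F_j$ depends only on the labels $e_i$ with $|i-j|\le1$. Moreover,
\begin{equation}\label{eqn:disjoint}
F_iF_j=0\qquad\text{whenever } |i-j|\ge2 .
\end{equation}
For $I\subset\{0,\dots,M+1\}$ let $F_I=\sum_{j\in I}F_j$, and let $F$ be the sum of all pieces. Set
\[
B(w)=st^2+s^2|x|^2,\qquad U=B-F^2 .
\]
Thus $U$ is a very shallow bowl. A valley leaves its bottom, follows $\gamma$, and ends in a pit of depth about $\lambda^2a^2$ at $(4,e_M)$.

\medskip
\noindent\emph{The displacement.}
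We list all functions that can occur as pieces. The \emph{small} elements of the list are the functions $F_j$, $0\le j\le M$, one for each value of the labels on which $F_j$ depends. There are at most $(M+1)M^3$ of them. The \emph{large} elements are the $M$ functions $aD_1(t)b(|x-e|^2)$, $e\in\mathcal E$. This list is deterministic. Define
\[
h=\sum_\varphi\xi_\varphi\,\varphi ,
\]
where $\varphi$ runs over the list. The vectors $\xi_\varphi$ are uniform in $[-\sigma_\varphi,\sigma_\varphi]^2$, independent of each other and of the labels and $\lambda$. We take $\sigma_\varphi=100(M+1)$ for small elements and $\sigma_\varphi=100$ for large ones.

A small element has $\mathcal C^4$ norm at most $C\eta(RM)^4\le C\eta M^8$. Together the small elements therefore contribute at most $C\eta M^{13}=C/M$ to $\|h\|_{\mathcal C^4}$. The large elements have disjoint supports. Hence
\begin{equation}\label{eqn:small}
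\|h\|_{\mathcal C^4}+\|F\|_{\mathcal C^4}\le C(a+1/M).
\end{equation}

\medskip
\noindent\emph{The two wells.}
Fix a smooth even function $W_0$ on $\Real$ with $W_0(\tau)=-\tau^2$ for $|\tau|\le2$ and $W_0(\tau)=\tau^2$ for large $|\tau|$. We require that its only critical points be $0$ and $\pm3$, with $W_0''(3)>0$. Let $W(z)=z_1^2+W_0(z_2)$. Fix a smooth $\omega:\Real\to[0,1]$ that vanishes on $[-2,2]$ and equals $1$ outside $(-3,3)$. Fix a smooth $\chi:\Real^2\to[0,1]$ that equals $1$ for $|z|\le1$ and vanishes for $|z|\ge2$. For every index set $I$, define
\begin{equation}\label{eqn:V}
\begin{split}
V_{I,h}(w,z)={}&W(z)+\omega(z_2)\big(1-e^{-|w|^2}\big)+B(w)\\
&+\chi(z)\Big[Q\big(z-h(w)\big)-Q(z)-F_I(w)^2\Big].
\end{split}
\end{equation}
Our random energy $V$ is the function \eqref{eqn:V} with $I=\{0,\dots,M+1\}$. It has the form \eqref{eqn:form} for $|z|\le1$. Using \eqref{eqn:small}, we fix $a$ so small that, for large $M$, we have $|h|\le\frac12$ and the second line of \eqref{eqn:V} has $z$-gradient at most $1$.

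\begin{lemma}\label{lem:U}
The function $U$ has exactly one critical point $w^*$. It satisfies
\[
|w^*-(4,e_M)|\le Cs,\qquad \nabla^2U(w^*)\ge\tfrac12a^2 \mathrm{I},\qquad |U(w^*)+\lambda^2a^2|\le C\eta .
\]
Moreover, $|\nabla U(w)|\ge cM^{-62}\min\{1,|w-w^*|\}$ for all $w$.
\end{lemma}

\begin{proof}
Put $\zeta=x-\gamma(t)$, $A=(\eta D_0+\lambda aD_1)^2$ and $G(\zeta)=b(|\zeta|^2)^2$. Then $F^2=A(t)G(\zeta)$. For $|\zeta|<1$,
\begin{equation}\label{eqn:G}
\nabla G=-\frac{4G}{(1-|\zeta|^2)^2}\,\zeta,\qquad\text{so}\qquad|\nabla G|\ge4|\zeta|\,G .
\end{equation}

The Hessian of $-F_{M+1}^2$ at $(4,e_M)$ is $4\lambda^2a^2\mathrm I\ge a^2\mathrm I$. Near that point $\gamma$ is constant, and the other terms of $\nabla^2U$ are $O(\eta)$. So there is an absolute $\rho\in(0,\frac14]$ such that $\nabla^2U\ge\frac12a^2\mathrm I$ on the \emph{core} $\{|t-4|\le\rho,\ |\zeta|\le\rho\}$. At the center of the core, $|\nabla U|=|\nabla B|\le9s$ and $F=\lambda a+\eta$. Strong convexity gives exactly one critical point $w^*$ in the core, the three stated estimates, and the gradient bound within the core.

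It remains to bound the gradient outside the core. If $|\zeta|\ge1$, then $\nabla U=\nabla B$. In this case either $|t|\ge1$, or $\gamma=0$ and $|x|\ge1$. Thus $|\nabla U|\ge2s^2$.

Now let $|\zeta|<1$, and write $\tilde U(t,\zeta)=U(t,\gamma(t)+\zeta)$. Then
\begin{align*}
\partial_t\tilde U&=2s\big(t+s(\gamma+\zeta)\cdot\gamma'\big)-A'G,\\
\nabla_\zeta\tilde U&=2s^2(\gamma+\zeta)-A\nabla G .
\end{align*}
We have $|s(\gamma+\zeta)\cdot\gamma'|\le CsR^2M\le\frac12$. The function $A$ is nondecreasing for $t\le4$ and nonincreasing for $t\ge4$, and $|A'|\le C$. On $[-1,\frac92]$ we have $A\ge c\eta^2$, and also $|A'|\ge c\eta^2$ if $|t-4|\ge\rho$. There are four cases.
\begin{enumerate}[(a)]
\item $t\le-1$ or $t\ge\frac92$. The two terms of $\partial_t\tilde U$ have the same sign, so $|\partial_t\tilde U|\ge2s$.
\item $-1\le t\le\frac92$, $|t-4|\ge\rho$ and $|\zeta|\le\rho$. Here $G\ge\frac12$, so $|\partial_t\tilde U|\ge c\eta^2-10s\ge s$.
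\item $|t|\le1$ and $|\zeta|\ge\rho$. Here $\gamma=0$. By \eqref{eqn:G}, both terms of $\nabla_\zeta\tilde U$ point along $\zeta$, so $|\nabla_\zeta\tilde U|\ge2s^2\rho$.
\item $1\le t\le\frac92$ and $|\zeta|\ge\rho$. If $|A'|G\le s/2$, then $\partial_t\tilde U\ge s/2$. Otherwise $G\ge cs$, and \eqref{eqn:G} gives
\[
|\nabla_\zeta\tilde U|\ge c\eta^2s-2s^2R\ge cM^{-58}-20M^{-59}\ge s^2 .
\]
\end{enumerate}
In every case $|\nabla\tilde U|\ge cs^2$. Since $|\nabla\tilde U|\le(1+|\gamma'|)|\nabla U|\le CM^2|\nabla U|$, we obtain $|\nabla U|\ge cM^{-62}$.
\end{proof}

The next lemma says that adding or removing pieces of the valley cannot make a scheme much more likely to go there. For $J\subset\{0,\dots,M+1\}$, let $J^+$ be the set of indices in $\{0,\dots,M+1\}$ at distance at most $1$ from $J$. Define the closed set
\[
S_J=\Big(\bigcup_{j\in J^+}\supp F_j\Big)\times\Real^2 .
\]

\begin{lemma}\label{lem:compare}
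Fix a scheme, its seed, the labels and $\lambda$. Let the index sets $I$ and $I'$ differ only inside $J$. Then $V_{I,h}=V_{I',h}$ outside $S_J$, and, with probabilities taken over $h$,
\[
\Prob\big(\text{the run on }V_{I,h}\text{ visits }S_J\big)\le2\,\Prob\big(\text{the run on }V_{I',h}\text{ visits }S_J\big)+\tfrac1{25}.
\]
\end{lemma}

\begin{proof}
The first claim is clear from \eqref{eqn:V}. Define $\delta=(F_{I'\cap J^+},\,F_{I\cap J^+})$, a function with values in $\Real^2$. The difference $F_{I'}-F_I$ involves only pieces with index in $J$. By \eqref{eqn:disjoint}, its product with $F_j$ vanishes for $j\notin J^+$. Therefore
\[
F_{I'}^2-F_I^2=(F_{I'}-F_I)(F_{I'\cap J^+}+F_{I\cap J^+})=Q(\delta).
\]
Since $Q$ is a quadratic form, the average of $Q(z-h-\delta)$ and $Q(z-h+\delta)$ equals $Q(z-h)+Q(\delta)$. Inserting this in \eqref{eqn:V} gives the exact identity
\begin{equation}\label{eqn:mid}
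V_{I,h}=\tfrac12\big(V_{I',h+\delta}+V_{I',h-\delta}\big).
\end{equation}
All three functions agree outside $S_J$. By Lemma \ref{lem:avg}, if the run on $V_{I,h}$ visits $S_J$, then so does the run on at least one of $V_{I',h\pm\delta}$.

Replacing $h$ by $h\pm\delta$ shifts the coefficients of at most $M+1$ small elements and one large element, by at most $1$ in each coordinate. Such a shift of one $\xi_\varphi$ changes its law by at most $1/\sigma_\varphi$ in total variation. So the joint law of the coefficients changes by at most $\frac1{100}+\frac1{100}$. Adding the two signs proves the inequality.
\end{proof}

\subsection{Complexity result}

For $C_0\ge1$, let $\mathcal W(d,R,C_0)$ be the class of functions $V\in\mathcal C^\infty(\Real^d)$ that tend to $+\infty$ at infinity and have the following properties.
\begin{enumerate}
\item[(W1)] $V$ has exactly three critical points. Two are the local minima $X_\pm=(0,\dots,0,\pm3)$, and the third is an index-1 saddle $X^*$ with $|X^*|\le R$.
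\item[(W2)] The derivatives of $V$ of orders $2$, $3$ and $4$ have norm at most $C_0$ on $\Real^d$.
\item[(W3)] At the critical points, all Hessian eigenvalues have modulus at least $1/C_0$.
\end{enumerate}
The barrier height is $E^*=V(X^*)-V(X_+)$.

\begin{theorem}\label{thm:main}
There are absolute constants $C_0,R_0\ge1$ and $\varepsilon_0>0$ such that the following statements hold for all $d\ge4$ and $R\ge R_0$. Let $V$ be the random energy of \S\ref{ssec:V}.
\begin{enumerate}
\item[(i)] Every realization of $V$ belongs to $\mathcal W(d,R,C_0)$ and satisfies
\[
|\nabla V(X)|\ge R^{-63(d-3)}\min\big\{1,\dist(X,\{X_+,X_-,X^*\})\big\}\quad\text{for all }X.
\]
\item[(ii)] Every $(m,T)$-scheme, that is, every scheme whose steps satisfy {\rm(A1)--(A3)}, with
\begin{equation}\label{eqn:budget}
mT\le\frac1{400}\Big(\frac R{10}\Big)^{d-3}
\end{equation}
has $\Prob\big(|\hat X-X^*|\le\frac12\big)\le\frac14$. The probability is over $V$ and the seed.
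\item[(iii)] Under the same assumptions, $\Prob\big(|\hat E-E^*|\le\varepsilon_0\big)\le\frac14$.
\item[(iv)] There is a deterministic $(1,T)$-scheme with $T\le(48C_0^4R)^d$ that achieves $|\hat X-X^*|\le\frac12$ for every function in $\mathcal W(d,R,C_0)$.
\end{enumerate}
\end{theorem}

\begin{proof}
{\it Part (i)}:
Property (W2) follows from \eqref{eqn:small} and \eqref{eqn:V}. The function $W+B$ tends to infinity and the other terms are bounded. To find the critical points we consider three regions.

For $|z|\le1$, the energy is \eqref{eqn:form}. The change of variables $(w,z)\mapsto(w,z-h(w))$ and its inverse have Jacobians of norm at most $C$, and it transforms $V$ into $U+Q$. By Lemma \ref{lem:U}, the only critical point in this region is $X^*=(w^*,h(w^*))$, and
\[
|\nabla V(X)|\ge cM^{-62}\min\{1,|X-X^*|\}.
\]
The Hessian at $X^*$ is congruent, through this Jacobian, to $\operatorname{diag}(\nabla^2U(w^*),2,-2)$. So it has index $1$, and its eigenvalues have modulus at least $c$. Also $|X^*|\le R/2+6\le R$.

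For $1\le|z|\le2$, we have $W=Q$ and $\omega=0$. The choice of $a$ gives $|\nabla_zV|\ge2|z|-1\ge1$.

For $|z|\ge2$, only the first line of \eqref{eqn:V} is present. Then
\[
w\cdot\nabla_wV\ge2s^2|w|^2,\qquad|\nabla_zV|\ge|\nabla W(z)|-C|w|^2 .
\]
Let $\Delta=\min\{1,\dist(X,\{X_+,X_-\})\}$, and let $c_1$ be a small absolute constant. If $|w|\ge c_1\Delta$, the first inequality gives $|\nabla V|\ge2c_1s^2\Delta$. Otherwise $z$ is at distance at least $\Delta/2$ from $(0,\pm3)$, and the second gives $|\nabla V|\ge c\Delta$. So $X_\pm$ are the only critical points here. Their Hessian is $\operatorname{diag}(2\mathrm I+\nabla^2B,\,2,\,W_0''(3))$.

This proves (W1) and (W3). The gradient bound follows since $cM^{-62}\ge M^{-63}$ and $M\le R^{d-3}$.

\medskip
{\it Part (ii)}:
Append to the scheme one step that visits $\hat X$. On any energy, the run now visits at most $N=mT+1$ points. By \eqref{eqn:budget}, $N/M\le1/200$.

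Choose $j$ uniformly in $\{3,\dots,M-3\}$, independently of everything else. Put
\[
J_1=\{j-1,j,j+1\},\qquad J_2=\{j+2,\dots,M+1\}.
\]
We compare runs with the same seed and the same $h$ on three energies. The first is $V$. The second, $V'$, is obtained by removing the pieces with index in $J_1$, which cuts the valley. The third, $V''$, is obtained by removing those in $J_2$ as well. Consider the events
\begin{align*}
\mathcal A_1&:\ \text{the run on $V$ visits }S_{J_1}, & \mathcal A_2&:\ \text{the run on $V'$ visits }S_{J_1},\\
\mathcal A_3&:\ \text{the run on $V'$ visits }S_{J_2}, & \mathcal A_4&:\ \text{the run on $V''$ visits }S_{J_2}.
\end{align*}

The run on $V$ does not depend on $j$. The set $S_{J_1}$ lies in the slab $\{t_{j-3}\le t\le t_{j+3}\}$, and a given point lies in at most seven of these slabs. Using also Lemma \ref{lem:compare}, we get
\[
\Prob(\mathcal A_1)\le\frac{7N}{M-5}\le\frac{8N}{M},\qquad\Prob(\mathcal A_2)\le\frac{16N}M+\frac1{25}.
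\]

The energy $V''$ contains only the pieces $F_0,\dots,F_{j-2}$. Given $j$, its run is therefore independent of $e_j,\dots,e_M$ and of $\lambda$. A point of $S_{J_2}$ satisfies $t\ge t_j$ and $|x-\gamma(t)|\le1$. For a fixed $t\ge t_j$, the point $\gamma(t)$ is a convex combination of $e_j,\dots,e_M$ in which one label has weight at least $\frac12$. Fix the other labels. Two values of this label give points $\gamma(t)$ at distance at least $\frac52$, so at most one value gives $|x-\gamma(t)|\le1$. Thus each point visited on $V''$ lies in $S_{J_2}$ with probability at most $1/M$. Using Lemma \ref{lem:compare} again,
\[
\Prob(\mathcal A_4)\le\frac NM,\qquad\Prob(\mathcal A_3)\le\frac{2N}M+\frac1{25}.
\]
Altogether,
\begin{equation}\label{eqn:bad}
\Prob(\mathcal A_1\cup\mathcal A_2\cup\mathcal A_3\cup\mathcal A_4)\le\frac{27}{200}+\frac2{25}=0.215 .
\end{equation}

Suppose that none of the four events occurs. Two applications of Lemma \ref{lem:avg} show that the runs on $V$, $V'$ and $V''$ coincide. In particular $\hat X\notin S_{J_2}$. But $S_{J_2}$ contains all points with $|t-4|\le1$ and $|x-e_M|\le1$. By Lemma \ref{lem:U}, these include the ball of radius $\frac12$ around $X^*$. Hence $|\hat X-X^*|>\frac12$.

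\medskip
{\it Part (iii)}:
Let $\varepsilon_0=a^2/250$. We have $E^*=U(w^*)-W_0(3)$. For large $M$, Lemma \ref{lem:U} gives $|E^*+W_0(3)+\lambda^2a^2|\le\varepsilon_0$. Outside the event in \eqref{eqn:bad}, the number $\hat E$ equals the output $\hat E''$ on $V''$, which is independent of $\lambda$. Success then requires
\[
|\hat E''+W_0(3)+\lambda^2a^2|\le2\varepsilon_0 .
\]
This confines $\lambda\in[\frac12,1]$ to an interval of length at most $4\varepsilon_0/a^2$, an event of probability at most $0.032$. Since $0.215+0.032<\frac14$, the claim follows.

\medskip
{\it Part (iv)}:
Let $r=1/(16C_0^4)$. The ball of radius $R$ has an $r$-net with at most $(3R/r)^d$ points. Evaluate $V$ at each of them. Output a point at which $|\nabla V|\le C_0r$ and the Hessian has index $1$, with all eigenvalues of modulus at least $1/(2C_0)$. By (W2) and (W3), the net point nearest to $X^*$ passes this test.

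At any point that passes, the inverse Hessian has norm at most $2C_0$ and the Newton step has length at most $2C_0^2r$. The product of these two numbers with the Lipschitz constant $C_0$ of the Hessian is at most $\frac14$. By the Newton--Kantorovich theorem, there is a critical point within distance $4C_0^2r=1/(4C_0^2)$. Over this distance the Hessian changes by at most $1/(4C_0)$. So that critical point has index $1$ and equals $X^*$.
\end{proof}

\begin{remark}
The law of $V$ does not depend on the scheme or on $m$, and the scheme may know it. By averaging, every scheme satisfying \eqref{eqn:budget} fails with probability at least $\frac34$ on some fixed function in $\mathcal W(d,R,C_0)$.
\end{remark}

\begin{remark}
Take $d=4$ and let $\mu=R^{-63}$ be the constant in the gradient bound of Part (i). Then $mT\ge c\mu^{-1/63}$ is necessary. So even in fixed dimension and with fixed $m$, the number of steps cannot be bounded by a polynomial in $\log R$ and $\log(1/\mu)$. We have not tried to improve the exponent.
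\end{remark}

\section{Objectives that are not concave in the energy}

We now show that (A2) marks the exact boundary, in the following sense. Call $\ell(y;V)$ an \emph{affine term} if it is a function of $y$ plus a finite linear combination, with coefficients depending on $y$, of values and derivatives of $V$ at the replicas $p_i(y)$. Given a continuous function $\Theta:\Real\to\Real$, consider schemes whose steps satisfy (A3) and have objectives of the form
\begin{equation}\label{eqn:Theta}
L(y;V)=\ell_0(y;V)+\sum_{i=1}^q\Theta\big(\ell_i(y;V)\big),
\end{equation}
with any number of affine terms $\ell_i$.

\begin{theorem}\label{thm:dichotomy}
Let $d\ge4$ and $R\ge R_0$.
\begin{enumerate}
\item[(i)] If $\Theta$ is concave, Parts {\rm(ii)} and {\rm(iii)} of Theorem \ref{thm:main} hold for all these schemes.
\item[(ii)] If $\Theta$ is not concave, there is one objective \eqref{eqn:Theta} with one replica whose unique global minimizer is $X^*$ for every $V\in\mathcal W(d,R,C_0)$.
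\end{enumerate}
\end{theorem}

\begin{proof}
{\it Part (i)}: The objective \eqref{eqn:Theta} satisfies (A1) and (A2).

{\it Part (ii)}: On some interval $[\tau_1,\tau_2]$, the function $\Theta$ lies strictly below its chord at some point. For small $\kappa>0$, subtract from $\Theta$ both the chord and $\kappa(\tau-\tau_1)(\tau-\tau_2)$. The result vanishes at the endpoints and takes a negative value. It therefore has an interior minimizer $\tau_0$. Hence there are $g\in\Real$ and $r>0$ with
\[
\Theta(\tau_0+\tau)-\Theta(\tau_0)-g\tau\ge\kappa\tau^2\qquad\text{for }|\tau|\le r .
\]
Let $Y$ be the closed ball of radius $R$ minus the open balls of radius $C_0^{-2}$ around $X_\pm$. By (W2) and (W3), each removed ball contains only one critical point. So $X^*$ is the only critical point in $Y$. On $Y$ we have $|\nabla V|\le2C_0R$. With $\varepsilon=r/(2C_0R)$, the objective
\[
L(y;V)=\sum_{i=1}^d\Big[\Theta\big(\tau_0+\varepsilon\,\partial_iV(y)\big)-\Theta(\tau_0)-g\,\varepsilon\,\partial_iV(y)\Big]
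\]
is at least $\kappa\varepsilon^2|\nabla V(y)|^2$ on $Y$, and it vanishes at $X^*$.
\end{proof}

For $\Theta(\tau)=\tau^2$ this is the familiar minimization of $|\nabla V|^2$. Part (ii) is not a practical algorithm. It shows that the lower bound comes from the way the objective depends on $V$, and not from any weakness of the minimizer.

\section{Saddles with higher index}

The paper \cite{GLZ} also proposes objectives for saddles of higher index. They are again signed sums of copies of $V$, and the lower bound carries over.

\begin{corollary}
Let $1\le i\le d-1$ and $k=\min\{i,d-i\}$. Assume that $k\le d-3$ and $R\ge R_0$. There is a random smooth function on $\Real^d$ that satisfies {\rm(W2)} and {\rm(W3)} and has exactly three critical points. Two of them are deterministic. The third, $X^*$, is the only one of index $i$, and $|X^*|\le R$. Every $(m,T)$-scheme with
\[
mT\le\frac1{400}\Big(\frac R{10}\Big)^{d-k-2}
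\]
has $\Prob(|\hat X-X^*|\le\frac12)\le\frac14$.
\end{corollary}

\begin{proof}
Let $V$ be the random energy in dimension $d-k+1\ge4$. For $u\in\Real^{k-1}$ consider $\pm\big(V(X)-|u|^2\big)$, with the plus sign if $i=k$ and the minus sign otherwise. This function has the stated critical points. It depends affinely on $V$, and its germ at $(X,u)$ is determined by the germ of $V$ at $X$. A scheme for it is therefore an $(m,T)$-scheme for $V$, and Theorem \ref{thm:main} applies.
\end{proof}

\section{Examples}

\subsection{Eigenvector-following methods}
The two steps in \eqref{eqn:IMF} use one and three replicas. So the IMF needs more than $(R/10)^{d-3}/2400$ iterations to succeed with probability above $\frac14$ on our energies. This holds for any adaptive choice of $\alpha$ and $\beta$, of the direction $v$, of the compact trust region, of a continuous proximal term, and of restarts. The dimer method \cite{Dimer}, discretizations of GAD, Newton's method and the string method \cite{String} with $m$ images are also covered, since they consist of evaluations.

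\subsection{Constrained and biased minimization}
One step may minimize or maximize $V$, plus any known continuous bias, over any known compact set. The set may be a piece of a hyperplane, a sphere, or a curved dividing surface fitted to all earlier data. One step may also minimize the total energy of $m$ images joined by springs. The smallest Hessian eigenvalue is a concave function of $V$, so one step may even return the point of most negative curvature in the whole ball.

\subsection{Exact sampling of biased ensembles}
Umbrella sampling \cite{TV} and related methods replace minimization by sampling. Define a \emph{sampling step} as follows. The scheme chooses a probability measure $\nu$ on $Y$ and an objective that satisfies (A1) and (A2) and is bounded and measurable in $y$ for each $V$. It receives one exact sample $y$ from the law proportional to $e^{-L(y;V)}\nu(dy)$, together with the germs at the replicas. Any temperature may be absorbed in $L$.

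\begin{corollary}
Parts {\rm(ii)} and {\rm(iii)} of Theorem \ref{thm:main} remain true when any of the $T$ steps are sampling steps.
\end{corollary}

\begin{proof}
We use the standard representation of sampling as perturbed minimization (see \cite{MTM}). As part of the seed, draw independent points $y_1,y_2,\dots$ from $\nu$, and the arrival times $\tau_1<\tau_2<\cdots$ of an independent Poisson process of rate one. Minimize $L(y_n;V)+\log\tau_n$ over $n\in\mathbb N$. This objective satisfies (A1) and (A2). It satisfies (A3) because $\tau_n\to\infty$. The pairs $(\tau_ne^{L(y_n;V)},y_n)$ form a Poisson process with intensity $d\tau\,e^{-L(y;V)}\nu(dy)$. So the point $y_n$ of the earliest pair has the required law.
\end{proof}

\section{Concluding remarks}

Near a saddle, a few minimizations of objectives linear in the energy give very high accuracy \cite{GLZ}. We have shown that this has no global counterpart in the worst case. For double wells in $\mathcal W(d,R,C_0)$, the least value of $mT$ that locates the saddle lies between $(R/10)^{d-3}/400$ and $(CR)^d$, although every subproblem is solved globally and exactly. This holds for all objectives that involve $m$ points at a time and are concave in the energy, and it fails as soon as one nonconcave function is admitted.

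Two limits of the result should be kept in mind. First, a step returns a minimizer and nothing else. The theorem applies to a local solver whose only guarantee is to return some local minimizer, since a global minimizer is one. If a method relies on the particular descent path of its solver, the points on that path must be counted as steps. Second, the force on the ridge of our energies is exponentially small in $d$. We do not know the sharp number of steps when the force is bounded below by a fixed constant away from the critical points. The dimensions $d=2,3$ and the gap between the exponents $d-3$ and $d$ also remain open.

\end{document}
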